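# Distribution-free estimation of the boundary in inverse first-exit problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\tau_1,\dots,\tau_n$ be independent first-exit times of a Brownian motion over an unknown boundary $b$. We ask how well $b$ can be estimated if we assume only that it is lower semicontinuous and that the exit times are positive. An estimator without tuning parameters recovers the positions of all exits up to time $T$ with an expected total squared error of at most $T(2+\frac12\sum_{j<n}1/j)$. The error is also at most $(\frac14+o(1))T\log n$, uniformly in $b$. No estimator has a worst-case error below $(\frac1{2\pi}+o(1))T\log n$. If the exit time has no atoms, the positions are the values $b(\tau_i)$. In this case the empirical estimator of Gür and Pötzelberger, with the diagonal term of its equation retained, exists and is unique. Its mean absolute error at the sample points up to $T$ is $O(\sqrt{\log n/n})$ uniformly in $b$, which is the minimax order. A particle scheme extends the logarithmic bound to diffusions with unit volatility and known Lipschitz drift.

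**Keywords** Empirical estimator · Inverse first passage times · Minimax risk · Order statistics · Wasserstein distance

## 1 Introduction

In many applications of first-exit problems the times are recorded and the paths are not. A lender sees when firms default but not their values, and an electrode registers spikes but not the membrane potential. The threshold has to be inferred from the times, and it need not be smooth. Covenants may be checked at isolated dates, and a noise shared by all paths acts as a rough boundary.

Let $(W(t))$ be a standard Brownian motion, $b:(0,\infty)\to[-\infty,\infty]$, and
$$\tau=\inf\{t>0\mid W(t)\ge b(t)\}.\tag{1}$$
We call $b$ a *boundary* if it is lower semicontinuous and $\tau>0$ a.s. Every distribution $F$ on $(0,\infty]$ is the law of such a $\tau$ (Anulova 1980; Ekström and Janson 2016). If $F$ is continuous on $(0,\infty)$, then $W(\tau)=b(\tau)$ a.s. on $\{\tau<\infty\}$, because an overshoot requires $b(\tau)<\liminf_{s\uparrow\tau}b(s)$, which holds for only countably many times. For continuous $b$, with $\bar\Phi=1-\Phi$ the standard normal tail, the master equation of Peskir (2002) gives
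$$\bar\Phi\Big(\frac{b(t)}{\sqrt t}\Big)=\int_0^t\bar\Phi\Big(\frac{b(t)-b(u)}{\sqrt{t-u}}\Big)dF(u).\tag{2}$$

Zucca and Sacerdote (2009) discretize (2) for known $F$ and bound the error for regular $b$. Convergence of approximations for general $F$ is studied by Anulova (1980), Ekström and Janson (2016) and, through stochastic orders, Klump and Kolb (2022). Klump (2023) obtains the solution as the limit of a particle system in which the extreme particle is removed at prescribed times. The statistical problem is due to Gür and Pötzelberger (2020), who insert the empirical distribution $\hat F_n$ into (2). They state a uniform rate of about $\sqrt{\log n/n}$ for continuously differentiable $b$. That statement fails near $t=0$, even for constant $b$ (see the Remark in Sect. 3). We know of no earlier rate that holds for all boundaries.

We ask whether regularity is needed at all when the error is measured where the exits occur. It is not. The exit times determine the $n$ exit positions up to a *total* squared error of order $\log n$, for every boundary and every sample size. As a consequence, the rate $\sqrt{\log n/n}$ holds for the empirical estimator in mean absolute error at the sample points, whenever $F$ is continuous.

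The proof does not linearize (2). We compare the unobserved surviving paths with a density computed from the data, in quadratic Wasserstein distance. At an exit both lose their rightmost unit of mass, and the squared distance drops by exactly the error made there. Between exits its expected growth rate is logarithmic in $n$, whatever the law of the survivors. This is a finite-sample relative of the Wasserstein contraction of the heat flow (Otto 2001). The quantile calculus is that of Bobkov and Ledoux (2019), who prove bounds of order $\log n/n$ for the squared distance between a log-concave law and its empirical measure.

Section 2 proves the main bound. Section 3 transfers it to the empirical estimator, and Sect. 4 treats diffusions. Section 5 shows that the main bound is asymptotically minimax up to the factor $\pi/2$.

## 2 Exact inverse

Let $\tau_1,\dots,\tau_n$ be the first-exit times of $n$ independent paths, with order statistics $\tau_{(k)}$, and let $N(t)=\#\{i\mid\tau_i>t\}$. Denote by $\xi_k$ the position of the $k$-th path to exit, simultaneous exits being listed from the top down. For continuous $F$ we have $\xi_k=b(\tau_{(k)})$. We write $\phi_t$ for the centered normal density with variance $t$, and $H_m=\sum_{j\le m}1/j$.

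Define a density $p_t$ of total mass $N(t)$ as follows. Before the first exit, $p_t=n\phi_t$. At each finite $\tau_{(k)}$, remove the rightmost piece of mass one. Between exits, let $\partial_tp=\frac12\partial_x^2p$. The $k$-th piece removed is a probability density. Denote its left endpoint by $\hat b_k$, its mean by $\bar b_k$ and its standard deviation by $s_k$.

This is Anulova's construction applied to $\hat F_n$ (see Ekström and Janson 2016, Sect. 4). The boundary that equals $\hat b_k$ at $\tau_{(k)}$, the smallest such value in case of ties, and $+\infty$ elsewhere has first-exit distribution exactly $\hat F_n$. Put
$$\kappa_n=\min\Big\{2+\tfrac12H_{n-1},\ \ \tfrac14\log n+\log\log(2n)+7\Big\}.$$

**Theorem 1** *For every boundary $b$, every $n\ge1$ and every $T>0$,*
$$\mathbb E\sum_{k:\,\tau_{(k)}\le T}\big((\bar b_k-\xi_k)^2+s_k^2\big)\le\kappa_nT,\tag{3}$$
$$\mathbb E\sum_{k<n:\,\tau_{(k)}\le T}(\hat b_k-\xi_k)^2\le5\kappa_nT.\tag{4}$$

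The index $n$ is excluded in (4) because the last piece has left endpoint $-\infty$.

We begin with an inequality for order statistics. For $x\in\mathbb R^N$ let $x_{[1]}\ge\dots\ge x_{[N]}$ be the ranked coordinates and $S_j(x)=x_{[1]}+\dots+x_{[j]}$. For a function $S$ on $\mathbb R^N$ and $\epsilon>0$ put $S^\epsilon(x)=\mathbb ES(x+\epsilon Z)$, where $Z$ is an independent standard normal vector. The functions $S_j^\epsilon$ are smooth and convex.

**Lemma 1** *Let $N\ge2$, let $X\in\mathbb R^N$ have i.i.d. integrable coordinates, and let $X'=X+\epsilon Z$. Put*
$$A_j=\mathbb E\,\Delta S_j^\epsilon(X),\qquad B_j=\mathbb E(X'_{[j]}-X'_{[j+1]}),\qquad R=\sum_{j=1}^{N-1}\big(2-2\sqrt{A_jB_j}\big).$$
*Then $R\le\frac12H_{N-1}$. If $X_1$ has a density $w\phi_t$ with $w$ nonincreasing, then also*
$$R\le\tfrac14\log N+\tfrac94+2\log(1+\rho),\qquad\rho=(t+\epsilon^2)^{-1/2}\,\mathbb E\max_i|X_i'|.\tag{5}$$

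*Proof* Let $g$ and $Q$ be the density and distribution function of $X_1'$, and write $G=1-Q$ and $i=N-j$. Almost everywhere, $\partial_1S_j(x)$ is the indicator that $x_1$ exceeds the $j$-th largest of $x_2,\dots,x_N$. Hence $\mathbb E\,\partial_1^2S_j^\epsilon(X)=\mathbb Eg(V)$, where $V$ is the $j$-th largest of $X_2',\dots,X_N'$. Inserting the density of $V$, and writing $B_j$ as an integral of binomial probabilities, we get
$$A_j=ij\binom Nj\int G^{j-1}Q^{i-1}g^2\,dx,\qquad B_j=\binom Nj\int G^jQ^i\,dx.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\sqrt{A_jB_j}\ge\sqrt{ij}\binom Nj\int G^{j-1/2}Q^{i-1/2}g\,dx=a_ia_j,\qquad a_j=\frac{\sqrt j\,\Gamma(j+\frac12)}{j!}.$$
The right-hand side does not depend on $g$. Since $a_j\to1$ and
$$\frac{a_{j+1}}{a_j}=\Big(1+\frac1{4j(j+1)}\Big)^{1/2}\le\exp\frac1{8j(j+1)},$$
we have $a_j\ge e^{-1/(8j)}$. Therefore
$$2-2\sqrt{A_jB_j}\le\frac1{4j}+\frac1{4(N-j)}.\tag{7}$$
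Summation gives the first claim.

For the second claim put $s=t+\epsilon^2$, $\lambda=g/Q$ and $\Lambda_j=\mathbb E\lambda(X'_{[j]})$. The ratio $g(x)/\phi_s(x)=\mathbb Ew\big(xt/s+\epsilon\sqrt{t/s}\,Z_1\big)$ is nonincreasing. Hence
$$\lambda(x)\le\frac{\phi_s(x)}{\Phi(x/\sqrt s)}\le\frac{1+|x|/\sqrt s}{\sqrt s},\qquad\text{and so}\qquad\Lambda_N\le\frac{1+\rho}{\sqrt s}.$$
By (6) and Jensen's inequality,
$$A_j=i\Lambda_j,\qquad B_j=\frac1i\,\mathbb E\frac1{\lambda(X'_{[j+1]})}\ge\frac1{i\Lambda_{j+1}}.$$
As $\sum_jB_j\le2\rho\sqrt s$, there is an index $1\le m\le N/2$ with $NB_m\le6\rho\sqrt s$. Using $2-2\sqrt x\le-\log x$, we find
$$\sum_{j>m}\big(2-2\sqrt{A_jB_j}\big)\le\log\frac{\Lambda_N}{\Lambda_{m+1}}\le\log(\Lambda_NNB_m)\le\log6+2\log(1+\rho).$$
By (7), the terms with $j\le m$ sum to at most $\frac14(H_{N-1}+2/N)\le\frac14\log N+\frac38$. This proves (5). □

The next step is formulated so that it also covers Sect. 4. Let the $n$ paths be independent solutions of
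$$dX(t)=\mu(t,X(t))\,dt+dW(t),\qquad X(0)=0.\tag{8}$$
Here $\mu$ is continuous and Lipschitz in $x$, uniformly in $t$, and $L\ge0$ is a constant with
$$(x-y)\big(\mu(t,x)-\mu(t,y)\big)\le L(x-y)^2.$$
Boundaries, $\tau_i$ and $\xi_k$ are defined as before, with $X$ in place of $W$. Let $\mathcal G_t$ be generated by the exit times observed up to $t$, with their labels.

A *tracking system* is a $(\mathcal G_t)$-adapted family of pairs $(y_j(t),v_j(t))$, $j\le N(t)$, with $v_j\ge0$, deterministic initial values and the following two properties.

1. When $m$ paths exit, the first $m$ pairs are deleted and the others are renumbered. The $k$-th pair deleted is denoted by $(\beta_k,\sigma_k^2)$.
2. On each interval between exits the pairs are continuous up to the endpoints. In the interior they are continuously differentiable, $y_1>\dots>y_N$, and there are functions $\pi_j$ with $\pi_0=\pi_N=0$ such that
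$$\dot y_j=\mu(t,y_j)+\tfrac12(\pi_j-\pi_{j-1}),\tag{9}$$
$$\gamma_j:=\pi_j(y_j-y_{j+1})\ge1\quad(1\le j<N),\qquad\sum_{j\le N}\dot v_j+\sum_{j<N}\gamma_j\le N.\tag{10}$$

**Proposition 1** *For every boundary and every tracking system,*
$$\mathbb E\sum_{k:\,\tau_{(k)}\le T}\big((\beta_k-\xi_k)^2+\sigma_k^2\big)\le e^{2LT}\Big(\sum_j\big(y_j(0)^2+v_j(0)\big)+\big(2+\tfrac12H_{n-1}\big)T\Big).$$
*If $\mu=0$, then $2+\frac12H_{n-1}$ may be replaced by $\kappa_n$.*

*Proof* Let $\epsilon\le1$. The constants $C$ are deterministic and do not depend on $\epsilon$. Summation by parts in (9), together with (10), gives
$$\frac d{dt}\sum_j(y_j^2+v_j)\le N+2\sum_jy_j\mu(t,y_j).\tag{11}$$
By Gronwall's lemma, the $y_j$ and $v_j$ are bounded by $C$ on $[0,T]$. The derivative of $y_1+\dots+y_j$ is bounded below, and the derivative in (11) is bounded above. Thus the $y_j$ and $\sum v_j$ are absolutely continuous between exits, up to the endpoints.

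For $x\in\mathbb R^{N(t)}$ define
$$\begin{aligned}\Psi(t,x)&=\sum_j\big((x_{[j]}-y_j)^2+v_j\big)\\&=|x|^2+\sum_j(y_j^2+v_j)-2\sum_{j<N}(y_j-y_{j+1})S_j(x)-2y_NS_N(x),\end{aligned}$$
with $\Psi=0$ if $N=0$. Let $\mathbf X(t)$ be the vector of surviving paths.

*At an exit time $t$.* The exiting paths lie at or above $b(t)$, by lower semicontinuity, and the others lie below it. The exiting paths therefore hold the top ranks. So $\Psi(t,\mathbf X(t))$ drops by exactly the sum of $(\beta_k-\xi_k)^2+\sigma_k^2$ over the exits at $t$. Since $|\Psi^\epsilon-\Psi|\le C\epsilon$, the same is true of $\Psi^\epsilon$ up to an error $C\epsilon$. There are at most $n$ exit times.

*Between exits.* Let $\mathcal D=\partial_t+\sum_l\mu(t,x_l)\partial_l$. For $x$ with distinct coordinates, (9) and (11) give
$$\begin{aligned}\mathcal D\Psi&\le N+2\sum_j(x_{[j]}-y_j)\big(\mu(t,x_{[j]})-\mu(t,y_j)\big)-\sum_{j<N}\pi_j(x_{[j]}-x_{[j+1]})\\&\le N+2L\Psi-\sum_{j<N}\pi_j(x_{[j]}-x_{[j+1]}).\end{aligned}$$
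As $\mu$ is Lipschitz, $|\mathcal D\Psi^\epsilon-(\mathcal D\Psi)^\epsilon|\le C\epsilon(1+|x|)$. Moreover $\frac12\Delta\Psi^\epsilon=N-\sum_{j<N}(y_j-y_{j+1})\Delta S_j^\epsilon$. Hence
$$\big(\mathcal D+\tfrac12\Delta-2L\big)\Psi^\epsilon\le2N-\Xi+C\epsilon(1+|x|),$$
where
$$\Xi(t,x)=\sum_{j<N}\Big(\pi_j\,(x_{[j]}-x_{[j+1]})^\epsilon+(y_j-y_{j+1})\,\Delta S_j^\epsilon(x)\Big)\ge0$$
and the superscript $\epsilon$ again denotes smoothing.

Apply Itô's formula to $e^{-2Lt}\Psi^\epsilon(t,\mathbf X(t))$ on the intervals between exits, and add up. The stochastic integral is a martingale because $|\nabla\Psi^\epsilon|\le C(1+|x|)$. Since $\Psi^\epsilon\ge0$, Tonelli's theorem gives
$$\mathbb E\sum_{\tau_{(k)}\le T}e^{-2L\tau_{(k)}}\big((\beta_k-\xi_k)^2+\sigma_k^2\big)\le\Psi(0,0)+\int_0^Te^{-2Lt}\,\mathbb E\big(2N(t)-\Xi(t,\mathbf X(t))\big)dt+C\epsilon.\tag{12}$$

Given $\mathcal G_t$, the coordinates of $\mathbf X(t)$ are i.i.d. with the law of $X(t)$ given $\tau>t$, and the $y_j$ and $\pi_j$ are fixed. Let $A_j$, $B_j$ and $R$ be the quantities of Lemma 1 for this law, with $R=0$ if $N\le1$. As $\gamma_j\ge1$,
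$$\mathbb E(\Xi\mid\mathcal G_t)=\sum_{j<N}\big(\pi_jB_j+(y_j-y_{j+1})A_j\big)\ge2\sum_{j<N}\sqrt{A_jB_j}.$$
So the expectation under the integral in (12) is at most $2+\mathbb ER\le2+\frac12H_{n-1}$. Letting $\epsilon\to0$ proves the first claim.

If $\mu=0$, the conditional law has density $w\phi_t$ with $w(x)$ proportional to $P(\tau>t\mid W(t)=x)$. This is nonincreasing, because a Brownian bridge increases with its endpoint. Thus (5) applies, with a $\mathcal G_t$-measurable $\rho$, which we set to zero if $N\le1$. Bounding the maximum over the survivors by the maximum over all $n$ paths gives $\mathbb E\rho\le\sqrt{2\log2n}$. By Jensen's inequality,
$$2+\mathbb ER\le\tfrac14\log n+\tfrac{17}4+\log(8\log2n)\le\tfrac14\log n+\log\log(2n)+7.\qquad\square$$

*Proof of Theorem 1* Truncation and Gaussian convolution preserve log-concavity (Prékopa 1973). Hence $p_t$ is log-concave, and between exits it is smooth and positive, with $p_t\le n\phi_t$. For $0<m<N$ define $z(m)$ by $\int_{z(m)}^\infty p_t=m$, and put $I(m)=p_t(z(m))$. Then $z'=-1/I$ and $I'=-(\log p_t)'(z)$, so $I$ is concave.

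Let $y_j=\int_{j-1}^jz(m)\,dm$ and $v_j$ be the mean and variance of the $j$-th unit piece from the right. We check that these form a tracking system with $\mu=0$. They vanish at $t=0$ and have property 1. They are continuous up to the exit times, since the heat flow is continuous in quadratic Wasserstein distance. For $j<N$,
$$y_1+\dots+y_j=jz(j)+\int(x-z(j))^+p_t(x)\,dx.$$
The right-hand side is stationary in $z(j)$, so its time derivative is $\frac12I(j)$. The sum of all $y_j$ is constant. This is (9) with $\pi_j=I(j)$. Since $1/I$ is convex,
$$y_j-y_{j+1}=\int_{-1}^1\frac{1-|r|}{I(j+r)}\,dr\ge\frac1{I(j)},$$
so $\gamma_j\ge1$. Finally, $\sum(y_j^2+v_j)=\int x^2p_t$ has derivative $N$, and $\sum y_j^2$ has derivative $\sum\gamma_j$. Thus (10) holds, and Proposition 1 gives (3).

For (4), consider $z$ and $I$ just before the $k$-th removal, where $k<n$, so that $N\ge2$. Integration by parts and the Cauchy–Schwarz inequality give
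$$\bar b_k-\hat b_k=\int_0^1\frac m{I(m)}\,dm,\qquad s_k\ge\sqrt{12}\int_0^1\big(\tfrac12-m\big)z(m)\,dm=\sqrt3\int_0^1\frac{m(1-m)}{I(m)}\,dm.$$
As $I$ is concave and positive on $(0,2)$, the function $(2-m)/I(m)$ is nonincreasing, and so is $1-m$. Chebyshev's integral inequality for the measure $m\,dm/(2-m)$ on $(0,1)$ yields
$$s_k\ge\sqrt3\;\frac{\frac32-2\log2}{2\log2-1}\,(\bar b_k-\hat b_k)\ge\tfrac12(\bar b_k-\hat b_k).\tag{13}$$
Hence $(\hat b_k-\xi_k)^2\le(|\bar b_k-\xi_k|+2s_k)^2\le5\big((\bar b_k-\xi_k)^2+s_k^2\big)$. □

To estimate $b$ between the sample points, add the fictitious observation $\infty$ and run the construction with $n+1$ observations. Let $b_n^*(t)$ be the mean of the rightmost unit piece of $p_{t-}$.

**Corollary 1** *If $F$ is continuous on $(0,\infty)$, then*
$$\mathbb E\int_0^T\big(b_n^*(t)-b(t)\big)^2dF(t)\le\frac{\kappa_{n+1}T}{n+1}.$$

*Proof* Let $\tau_0$ be a further independent exit time. Before $\tau_0$, the constructions for $(\tau_0,\tau_1,\dots,\tau_n)$ and for $(\infty,\tau_1,\dots,\tau_n)$ coincide. The mean of the piece removed at $\tau_0$ is therefore $b_n^*(\tau_0)$. By exchangeability, the $n+1$ observations contribute equally to (3). □

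## 3 Empirical estimator

In this section $F$ is continuous on $(0,\infty)$, so the finite exit times are distinct. Replace $F$ by $\hat F_n$ in (2), evaluate at the finite $\tau_{(k)}$, and give the kernel the value $\bar\Phi(0)=\frac12$ on the diagonal. The empirical estimator $(\tilde b_k)$ then solves
$$n\bar\Phi\Big(\frac{\tilde b_k}{\sqrt{\tau_{(k)}}}\Big)-\sum_{i<k}\bar\Phi\Big(\frac{\tilde b_k-\tilde b_i}{\sqrt{\tau_{(k)}-\tau_{(i)}}}\Big)=\frac12.\tag{14}$$
This is Eq. (6) of Gür and Pötzelberger (2020) at the sample points, with the diagonal convention of Zucca and Sacerdote (2009).

**Theorem 2** *Let $b$ be any boundary for which $F$ is continuous on $(0,\infty)$. The system (14) has exactly one real solution, it satisfies $\tilde b_k\ge\hat b_k$, and*
$$\mathbb E\,\frac1n\sum_{k:\,\tau_{(k)}\le T}\big|\tilde b_k-b(\tau_{(k)})\big|\le\sqrt{\frac{17\kappa_nT}n}+\frac{3\sqrt{2T\log4n}}n.$$

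*Proof* Let
$$u(t,x)=n\bar\Phi\Big(\frac x{\sqrt t}\Big)-\sum_{\tau_{(i)}<t}\bar\Phi\Big(\frac{x-\tilde b_i}{\sqrt{t-\tau_{(i)}}}\Big),\qquad u_k=u(\tau_{(k)},\cdot).$$
Equation (14) reads $u_k(\tilde b_k)=\frac12$. The function $u$ solves the heat equation between exits, and restarts at $\tau_{(k)}$ from $u_k^+=u_k-1_{\{x<\tilde b_k\}}$. The continuous function $u_k$ tends to $n-k+1$ at $-\infty$ and to $0$ at $+\infty$.

*Existence and uniqueness.* We show by induction that for each $c\in[\frac12,n-k+1)$ there is a point $x_c$ with $u_k>c$ to its left and $u_k<c$ to its right. This is clear for $k=1$. If it holds for $k$, then necessarily $\tilde b_k=x_{1/2}$. For $c\in[\frac12,n-k)$ the function $w=u_k^+-c$ is then positive to the left of $x_{c+1}$ and a.e. negative to the right. With $z=x_{c+1}$ and $s>0$,
$$e^{(x-z)^2/(2s)}\,(w*\phi_s)(x)=\int w(z+r)\,e^{(x-z)r/s}\phi_s(r)\,dr$$
is strictly decreasing in $x$. This is the simplest case of the variation diminishing property (Karlin 1968). The limits of $w*\phi_s$ at $\pm\infty$ have opposite signs, so the claim holds for $k+1$. In particular,
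$$u_k^+=u_k-1_{\{u_k>1/2\}}.\tag{15}$$

*Comparison with the exact inverse.* Let $\hat u(t,x)=\int_x^\infty p_t$. It also solves the heat equation between exits, and at an exit it changes from $\hat u_k$ to $(\hat u_k-1)^+$. We claim that
$$|u-\hat u|\le\tfrac12,\qquad|u|\le n\bar\Phi(x/\sqrt t),\qquad|N-u|\le n\Phi(x/\sqrt t),\tag{16}$$
where $N$ is the current number of survivors.

These bounds hold before the first exit and are preserved by the heat flow. For the first bound at an exit, note that $u-\hat u$ is unchanged where $u_k>\frac12$ and $\hat u_k\ge1$. Where $u_k>\frac12$ and $\hat u_k<1$, it becomes $u_k-1\in(-\frac12,\frac12)$. Where $u_k\le\frac12$ we have $\hat u_k\le1$, and it becomes $u_k\in[-\frac12,\frac12]$. For the other two bounds, (15) shows that $u$ and $N-u$ either stay unchanged or decrease by one from a value of at least $\frac12$. This proves (16).

From $u_k(\tilde b_k)=\frac12$ we get $\hat u_k(\tilde b_k)\le1$, that is, $\tilde b_k\ge\hat b_k$.

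*A conservation law.* The heat flow conserves $\int(\hat u-u)\,dx$. At $\tau_{(k)}$ this integral increases by
$$\int\big(1_{\{x<\tilde b_k\}}-\min(\hat u_k,1)\big)dx=\tilde b_k-\bar b_k.$$
As $0\le p_t\le n\phi_t$, the last two bounds in (16) also hold for $\hat u$. So for $\tau_{(k)}\le T$,
$$\Big|\sum_{i\le k}(\tilde b_i-\bar b_i)\Big|\le\int\min\Big\{\tfrac12,\ 2n\bar\Phi\Big(\frac{|x|}{\sqrt T}\Big)\Big\}dx\le D:=\sqrt{2T\log4n}.\tag{17}$$
Indeed, the integral equals $\sqrt T\,\mathbb E(Z\mid Z>z)$ with $Z$ standard normal and $\bar\Phi(z)=1/(4n)$, and Jensen's inequality for $e^{\lambda Z}$ gives the bound.

For $k<n$, (13) gives $(\bar b_k-\tilde b_k)^+\le\bar b_k-\hat b_k\le2s_k$. By $|x|=x+2x^-$ and (17), the terms $|\tilde b_k-\bar b_k|$ with $k<n$ and $\tau_{(k)}\le T$ sum to at most $D+4\sum s_k$. The term with $k=n$, if present, is at most $2D$. Hence
$$\sum_{\tau_{(k)}\le T}|\tilde b_k-\xi_k|\le3D+\sum_{\tau_{(k)}\le T}\big(|\bar b_k-\xi_k|+4s_k\big)\le3D+\Big(17n\sum_{\tau_{(k)}\le T}\big((\bar b_k-\xi_k)^2+s_k^2\big)\Big)^{1/2}.$$
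Now take expectations and use (3). □

**Remark**

1. The recursion displayed by Gür and Pötzelberger keeps the term $\frac12$ only for $k=1$. It is needed for $k=2$ as well. With $z=\bar\Phi^{-1}(1/(2n))$ and $n\ge2$,
$$\sup_x\frac{\phi_{\tau_{(2)}-\tau_{(1)}}(x-\tilde b_1)}{\phi_{\tau_{(2)}}(x)}=\frac{e^{z^2/2}}{\sqrt{1-\tau_{(1)}/\tau_{(2)}}},\qquad e^{z^2/2}<n.$$
If $\tau_{(2)}/\tau_{(1)}$ is large, then $u_2>0$ everywhere, and the equation $u_2=0$ has no solution.
2. The average in Theorem 2 cannot be replaced by a maximum. For $b\equiv1$, the reflection principle gives $\tilde b_1=\bar\Phi^{-1}\big(\frac1{2n}\big)\big/\bar\Phi^{-1}\big(\frac12F(\tau_{(1)})\big)$. Since $nF(\tau_{(1)})$ converges in distribution to a standard exponential variable $E$, we obtain $2\log n\,(\tilde b_1-1)\to\log E$ in distribution. The uniform rate on $[0,T]$ in their Theorem 1 therefore does not hold as stated. Our proofs do not use it.

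## 4 Diffusion processes

For the diffusion (8), log-concavity may fail. Proposition 1 suggests an estimator that does not need it: choose $\pi_j$ so that $\gamma_j=1$. Start $n$ points at deterministic positions $y_1(0)>\dots>y_n(0)$ and let
$$\dot y_j=\mu(t,y_j)+\frac1{2(y_j-y_{j+1})}-\frac1{2(y_{j-1}-y_j)},\tag{18}$$
omitting terms that refer to a missing neighbor. At each $\tau_{(k)}$ delete the top point, and call its position $\beta_k$. Without deletions, (18) is a known particle scheme for diffusion equations (Russo 1990; Gosse and Toscani 2006).

**Theorem 3** *Let $\mu$ and $L$ be as in (8). For every lower semicontinuous $b$ with $\tau>0$ a.s., the estimator $(\beta_k)$ is well defined and*
$$\mathbb E\sum_{k:\,\tau_{(k)}\le T}(\beta_k-\xi_k)^2\le e^{2LT}\Big(\sum_jy_j(0)^2+\big(2+\tfrac12H_{n-1}\big)T\Big).$$

*Proof* Put $\pi_j=1/(y_j-y_{j+1})$ and $v_j=0$. Then (9) and (10) hold as long as the solution exists. The gap $y_j-y_{j+1}$ has derivative
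$$\mu(t,y_j)-\mu(t,y_{j+1})+\tfrac12(2\pi_j-\pi_{j-1}-\pi_{j+1}).$$
For the smallest gap the last term is nonnegative. That gap therefore decreases at most exponentially, and no collision occurs. Explosion is excluded by (11). Proposition 1 applies. □

The initial sum can be made arbitrarily small. If the drift is nonincreasing in $x$, as for the Ornstein–Uhlenbeck process of the leaky integrate-and-fire model, one may take $L=0$.

## 5 Lower bound

We return to Brownian motion. The logarithm is familiar from Wicksell's problem, which also leads to an Abel equation (Groeneboom and Jongbloed 1995). We use the integration by parts behind the van Trees inequality (Gill and Levit 1995). Below, $\check b=(\check b_i)$ ranges over all measurable functions of the sample, and $b$ over infinitely differentiable boundaries with values in $[\frac12,\frac32]$.

**Theorem 4** *For every $T>0$,*
$$\liminf_{n\to\infty}\frac1{\log n}\,\inf_{\check b}\sup_b\ \mathbb E\sum_{\tau_i\le T}\big(\check b_i-b(\tau_i)\big)^2\ge\frac T{2\pi},\tag{19}$$
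$$\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\,\inf_{\check b}\sup_b\ \mathbb E\,\frac1n\sum_{\tau_i\le T}\big|\check b_i-b(\tau_i)\big|>0.\tag{20}$$

*Proof* Let $\psi(x)=x\phi_1(x)$. For continuously differentiable $b$ with $b(0)>0$, the exit time has a continuous density $f$, and
$$f(t)=\frac1t\,\psi\Big(\frac{b(t)}{\sqrt t}\Big)-\int_0^t\psi\Big(\frac{b(t)-b(u)}{\sqrt{t-u}}\Big)\frac{f(u)}{t-u}\,du\tag{21}$$
(Ricciardi et al. 1984; Peskir 2002). Let $f_0(t)=t^{-1}\psi(t^{-1/2})$ be the density for $b\equiv1$.

*A family of boundaries.* Fix $M>0$ and a smooth function $0\le\chi\le1$, not identically zero, with support in $[t_0,T]$ for some $t_0>0$. Put $\alpha=T^{-1}\int\chi^2$, $K=\lfloor n/\log^6n\rfloor$ and $r=n^{-1/2}\log^2n$. For integers $\log n\le k\le K$ let
$$e_k(t)=a(t)\sin\omega_kt,\qquad\omega_k=\frac{k\pi}T,\qquad a=\chi\sqrt{\frac2{Tf_0}}.$$
Consider $b_\theta=1+h_\theta$ with $h_\theta=\sum\theta_ke_k$, where
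$$\|\theta\|:=\|h_\theta\|_\infty+\|h_\theta'\|_\infty/K\le2r.$$
Then $\|h_\theta\|_\infty\|h_\theta'\|_\infty\le Kr^2\to0$. All estimates below are uniform in such $\theta$ and $k$ as $n\to\infty$.

*Fisher information.* We use the norm $\|g\|_*=\sup_{t>0}|g(t)|/f_0(t)$. For continuously differentiable $e$ supported in $[t_0,T]$,
$$\int_0^t\frac{|e(t)-e(u)|}{(t-u)^{3/2}}f_0(u)\,du\le C\big(\|e\|_\infty\|e'\|_\infty\big)^{1/2}f_0(t).\tag{22}$$
For $t\le t_0$ the left-hand side vanishes. For $t_0\le t\le2T$, use $|e(t)-e(u)|\le\min\{2\|e\|_\infty,\|e'\|_\infty(t-u)\}$ and $f_0(u)\le Cf_0(t)$. For $t>2T$ the integral is at most $C\|e\|_\infty t^{-3/2}$, and $\|e\|_\infty\le T\|e'\|_\infty$.

Write (21) as $(1+\mathcal K_\theta)f_\theta=g_\theta$. The norm $\|f_\theta\|_*$ is finite, since $f_\theta$ is continuous, equals $f_0$ on $(0,t_0]$, and is $O(t^{-3/2})$ at infinity by (21). By (22) the operator $\mathcal K_\theta$ has norm $o(1)$. Also $\|g_\theta-f_0\|_*=O(r)$, so $\|f_\theta-f_0\|_*=o(1)$.

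Since $\psi''$ is bounded, (22) also shows that $\mathcal K_\theta$ is continuously differentiable in $\theta$ in operator norm. With $\partial_k=\partial/\partial\theta_k$,
$$(1+\mathcal K_\theta)\,\partial_kf_\theta(t)=\partial_kg_\theta(t)-\int_0^t\psi'\Big(\frac{h_\theta(t)-h_\theta(u)}{\sqrt{t-u}}\Big)\frac{e_k(t)-e_k(u)}{(t-u)^{3/2}}f_\theta(u)\,du.$$
Here $\|\partial_kg_\theta\|_*=O(1)$. The argument of $\psi'$ is at most $(2\|h_\theta\|_\infty\|h_\theta'\|_\infty)^{1/2}=o(1)$ in absolute value, and $\|e_k\|_\infty\|e_k'\|_\infty=O(k)$. By (22),
$$\partial_kf_\theta(t)=-\frac1{\sqrt{2\pi}}\int_0^t\frac{e_k(t)-e_k(u)}{(t-u)^{3/2}}f_0(u)\,du+o(\sqrt k)\,f_0(t).$$
The integral is zero for $t\le t_0$ and $O(f_0(t))$ for $t>2T$. In between,
$$(e_k(t)-e_k(u))f_0(u)=a(t)f_0(t)(\sin\omega_kt-\sin\omega_ku)+O(t-u).$$
Furthermore
$$\int_{-\infty}^t\frac{\sin\omega t-\sin\omega u}{(t-u)^{3/2}}\,du=2\sqrt{\pi\omega}\,\sin\big(\omega t+\tfrac\pi4\big),$$
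and the range $u<0$ contributes $O(1)$. Therefore
$$\partial_kf_\theta/f_0=-\sqrt{2\omega_k}\;a(t)\sin\big(\omega_kt+\tfrac\pi4\big)+o(\sqrt k).$$
By the Riemann–Lebesgue lemma,
$$\int\frac{(\partial_kf_\theta)^2}{f_\theta}\,dt=(2\alpha+o(1))\,\omega_k,\qquad\int e_k^2f_\theta\,dt=\alpha+o(1).\tag{23}$$

*The prior.* Let $\gamma$ be the density of independent centered normal variables $\theta_k$ with variances $M/(nk)$. Let $\eta(\theta)=\min\{1,(2-\|\theta\|/r)^+\}$, and take the prior density $\Pi$ proportional to $\eta^2\gamma$.

By Bernstein's inequality for trigonometric polynomials, $\|\theta\|$ is at most a constant times the maximum of $|\sum\theta_k\sin\omega_kt|$ over a grid of $O(K)$ points. Under $\gamma$, these values are Gaussian with variances $O(\log n/n)$, so $\mathbb E\|\theta\|=O(n^{-1/2}\log n)=o(r)$. The normalizing constant of $\Pi$ thus tends to one. As $|\partial_k\eta|\le C/r$, for large $n$,
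$$\int\frac{(\partial_k\Pi)^2}\Pi\,d\theta\le(1+o(1))\Big(\frac{2nk}M+\frac C{r^2}\Big)\le\frac{3nk}M.\tag{24}$$

*Squared error.* From now on expectations include the prior. We may assume $\check b_i\in[0,2]$. Let $\mathcal L$ be the sum in (19), and put
$$U_k=\frac1n\sum_i\big(\check b_i-b_\theta(\tau_i)\big)e_k(\tau_i).$$
Integration by parts in $\theta_k$ gives
$$\mathbb E\Big(U_k\,\partial_k\log\Big[\Pi(\theta)\prod_if_\theta(\tau_i)\Big]\Big)=\mathbb E\,e_k(\tau_1)^2.$$
The second moment of the logarithmic derivative is the prior information (24) plus $n$ times the mean Fisher information (23). By the Cauchy–Schwarz inequality, and since $\sum1/k\sim\log n$ over our range of $k$,
$$n\sum_k\mathbb EU_k^2\ge(1+o(1))\,\frac{\alpha^2}{2\pi\alpha/T+3/M}\,\log n.\tag{25}$$

On the other hand, $n\sum_kU_k^2\le\Lambda\mathcal L$, where $\Lambda$ is the largest eigenvalue of $n^{-1}\sum_i\mathbf e(\tau_i)\mathbf e(\tau_i)^\top$ and $\mathbf e=(e_k)$. Given $\theta$, the summands are independent, positive semidefinite and of norm at most $CK$. Their mean has norm at most $1+o(1)$, by the orthogonality of the sines on $[0,T]$. The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) then states that for fixed $\epsilon>0$ and large $n$,
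$$P(\Lambda>1+\epsilon)\le K\exp(-c_\epsilon n/K)$$
with some $c_\epsilon>0$. This is smaller than any power of $n$, while $\Lambda\mathcal L\le CKn$. Hence $n\sum_k\mathbb EU_k^2\le(1+\epsilon)\mathbb E\mathcal L+o(1)$. Combine this with (25), and let $\epsilon\to0$, $\alpha\to1$ and $M\to\infty$. This proves (19).

*Absolute error.* Keep $\chi$ and $M$ fixed and put $\sigma^2=\log n/n$. We have shown that $\mathbb E\mathcal L/n\ge c\sigma^2$ for every estimator, with $c>0$. Since $\Pi\le2\gamma$ and $f_\theta\le2f_0$ for large $n$, we have $\mathbb Eh_\theta(\tau_1)^4\le C\sigma^4$. Let $\check b_i'$ be $\check b_i$ truncated to $[1-A\sigma,1+A\sigma]$. Distinguishing whether or not $|h_\theta(\tau_i)|\le A\sigma$, we find
$$\big(\check b_i'-b_\theta(\tau_i)\big)^2\le2A\sigma\,\big|\check b_i-b_\theta(\tau_i)\big|+\frac{4h_\theta(\tau_i)^4}{A^2\sigma^2}.$$
Average over the sample, take expectations, and choose $A$ with $4C/A^2\le c/2$. The mean absolute error is then at least $c\sigma/(4A)$, which proves (20). □

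**Remark and Conclusion** Over all boundaries, the minimax total squared error for the exit positions up to time $T$ lies between $(\frac1{2\pi}+o(1))T\log n$ and $(\frac14+o(1))T\log n$. The lower bound uses only smooth boundaries that are uniformly close to a constant. Admitting every lower semicontinuous boundary therefore raises the minimax risk by a factor of at most $\pi/2$ in the limit. We have not determined the exact constant. For the empirical estimator we have proved the optimal order in absolute error only, and whether it satisfies an analogue of (4) remains open.

## References

- Anulova SV (1980) On Markov stopping times with a given distribution for a Wiener process. Theory Probab Appl 25:362–366
- Bobkov S, Ledoux M (2019) One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem Am Math Soc 261(1259)
- Ekström E, Janson S (2016) The inverse first-passage problem and optimal stopping. Ann Appl Probab 26(5):3154–3177
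- Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79
- Gosse L, Toscani G (2006) Identification of asymptotic decay to self-similarity for one-dimensional filtration equations. SIAM J Numer Anal 43:2590–2606
- Groeneboom P, Jongbloed G (1995) Isotonic estimation and rates of convergence in Wicksell's problem. Ann Stat 23(5):1518–1542
- Gür S, Pötzelberger K (2020) On the empirical estimator of the boundary in inverse first-exit problems. Comput Stat, published online 6 May 2020
- Karlin S (1968) Total positivity, vol I. Stanford University Press, Stanford
- Klump A (2023) The inverse first-passage time problem as hydrodynamic limit of a particle system. Methodol Comput Appl Probab 25
- Klump A, Kolb M (2022) Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. Theory Probab Appl 67:717–744
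- Otto F (2001) The geometry of dissipative evolution equations: the porous medium equation. Commun Partial Differ Equ 26:101–174
- Peskir G (2002) On integral equations arising in the first-passage problem for Brownian motion. J Integral Equ Appl 14(4):397–423
- Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343
- Ricciardi LM, Sacerdote L, Sato S (1984) On an integral equation for first-passage-time probability densities. J Appl Probab 21:302–314
- Russo G (1990) Deterministic diffusion of particles. Commun Pure Appl Math 43:697–733
- Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389–434
- Zucca C, Sacerdote L (2009) On the inverse first-passage-time problem for a Wiener process. Ann Appl Probab 19(4):1319–1346
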